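\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Complete sequential conditions for Henig proper efficiency in multiobjective fractional programming via comparison of the denominators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the Henig properly efficient solutions of a cone constrained multiobjective fractional problem by sequential conditions, with no constraint qualification and no bound on the denominators or on the feasible set. The conditions of Moustaid, Laghdir, Dali and Rikouane, which use one vector of weights, turn out to be necessary but not sufficient. An exact characterization is obtained with one vector of weights for each criterion, supported on the criteria whose denominators are dominated by its own. The constraint may take values in any Banach space, and a numerator may change sign if its denominator is affine. We also prove that reflexivity of the decision space is necessary, even for weak-star convergent sequences. For linear fractional problems on arbitrary polyhedra we obtain a test of proper efficiency by linear programming, and we answer two questions of Huong and Yen.
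\end{abstract}

\section{Introduction}

Criteria such as cost per unit of time or risk per unit of return lead to the simultaneous minimization of several ratios $f_j/g_j$. Following Dinkelbach \cite{Din}, one usually studies a feasible point $\ox$ by replacing each ratio with the convex function $f_j-\nu_jg_j$, where $\nu_j=f_j(\ox)/g_j(\ox)$. Constraint qualifications can then be avoided by writing the multiplier rule in sequential form (see Thibault \cite{Thi}, Jeyakumar-Lee-Dinh \cite{JLD} and Bo\c{t}-Csetnek-Wanka \cite{BCW}, and see \cite{Kim,MLDR21} for fractional problems). Our starting point is the paper of Moustaid-Laghdir-Dali-Rikouane \cite{MLDR}. Its Theorems 6--8 state that, when the decision space and the constraint space are reflexive, Henig proper efficiency is equivalent to a sequential multiplier rule for one sum $\sum_j\lambda_j(f_j-\nu_jg_j)$ with positive weights.

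Dinkelbach's substitution preserves efficiency, but it multiplies the trade-off between two criteria by a quotient $g_j/g_i$, which may be unbounded. For this reason the conditions of \cite{MLDR} are not sufficient in general (Example \ref{ex1}). The difficulty is already present for linear ratios on a polyhedron. Choo \cite{Choo} proved that all efficient solutions are proper if the polyhedron is bounded. For unbounded polyhedra, Huong-Yao-Yen \cite{HYY} gave sufficient conditions for properness, and Huong-Yen \cite{HY} gave separate necessary and sufficient conditions for improperness. The latter authors asked how to narrow the gap between their conditions, and whether proper and improper efficient solutions can occur in the same problem. Characterizations by vector $\epsilon$-subdifferentials are announced in the preprint \cite{OO}, of which we have seen only the abstract.

Our purpose is to give conditions which are both necessary and sufficient. Firstly, we attach to each criterion $i$ the set $J_i$ of the indices $j$ for which $g_j/g_i$ is bounded on the feasible points that are nearly as good as $\ox$. For nonnegative numerators, we prove that $\ox$ is properly efficient exactly when, for every $i$, it minimizes a positive combination of the functions $f_j-\nu_jg_j$ with $j\in J_i$. If numerators change sign, one growth condition, independent of $\ox$, has to be added (Theorem \ref{scal}). Secondly, we deduce sequential characterizations of the three kinds considered in \cite{MLDR}, with an arbitrary Banach constraint space (Theorems \ref{mainepi} and \ref{main}). We show that they hold for all problems on a Banach space if and only if that space is reflexive (Theorem \ref{sharp}). Thirdly, we reduce the linear fractional case to at most $m(2m+1)$ linear programs, $m$ being the number of criteria (Theorem \ref{linear}).

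Section 2 collects the tools. Section 3 treats the sequential calculus for the constraints and its failure in nonreflexive spaces. The optimality conditions are proved in Section 4. Section 5 deals with linear ratios and ends with two examples.

\section{Preliminaries and notation}

Throughout, $X$ and $Y$ are real Banach spaces, and convergence is in norm unless otherwise stated. We fix $m\geq2$, put $I:=\{1,\dots,m\}$, and write $\supp\lambda:=\{j:\lambda_j\neq0\}$ for $\lambda\in\R^m$. The coordinate vectors of $\R^m$ are $e^1,\dots,e^m$, and $\mathbf 1$ is their sum.

For $\psi:X\to\R\cup\{+\infty\}$, $\ox\in\dom\psi$ and $\epsilon\geq0$, we set
\begin{align*}
\psi^*(x^*)&:=\sup_{x\in X}\{\la x^*,x\ra-\psi(x)\},\\
\partial_\epsilon\psi(\ox)&:=\{x^*\in X^*:\la x^*,x-\ox\ra\leq\psi(x)-\psi(\ox)+\epsilon,\ \forall x\in X\}.
\end{align*}
The indicator function of a set $C$ is $\delta_C$, and $N_\epsilon(\ox,C):=\partial_\epsilon\delta_C(\ox)$. The index $\epsilon=0$ is omitted.

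Let $Y_+\subset Y$ be a closed convex cone and let $Y_+^*$ be the cone of the functionals in $Y^*$ that are nonnegative on $Y_+$. The epigraph of $h:X\to Y\cup\{+\infty_Y\}$ is
\[\epi h:=\{(x,y):x\in\dom h,\ y-h(x)\in Y_+\}.\]
The mapping $h$ is proper, $Y_+$-convex or $Y_+$-epi-closed when this set is respectively nonempty, convex or closed. For every $y^*\in Y_+^*$, including $y^*=0$, the function $y^*\circ h$ equals $+\infty$ outside $\dom h$.

\begin{definition}[Henig \cite{Hen}]
Let $S$ be a set and $q:S\to\R^m$. A point $\ox\in S$ is Henig properly efficient if there is a convex cone $K\subsetneq\R^m$ such that $\R^m_+\setminus\{0\}\subset\operatorname{int}K$ and $q(\ox)-q(x)\notin K\setminus\{0\}$ for all $x\in S$.
\end{definition}

Given $\ox$, we write
\[r_j(x):=q_j(x)-q_j(\ox),\qquad \rho(x):=\max\{0,r_1(x),\dots,r_m(x)\}.\]
The next lemma is the well-known equivalence with Geoffrion's notion \cite{Geo}, in the form that we shall use.

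\begin{lemma}\label{trade}
The point $\ox$ is Henig properly efficient if and only if there is $M>0$ such that
\begin{equation}\label{M}
-r_i(x)\leq M\rho(x),\qquad\forall x\in S,\ \forall i\in I.
\end{equation}
\end{lemma}

\begin{proof}
($\Longrightarrow$). Choose $\delta>0$ with $e^i-\delta\mathbf 1\in K$ for all $i$. If $t:=-r_i(x)>\rho(x)/\delta$, then $r(x)\neq0$ and $-r(x)\in t(e^i-\delta\mathbf 1)+\R^m_+\subset K$, which is excluded. So (\ref{M}) holds with $M=1/\delta$.

($\Longleftarrow$). Take $K:=\{z:z_k+(2mM)^{-1}\sum_jz_j\geq0,\ \forall k\in I\}$, whose interior contains $\R^m_+\setminus\{0\}$. If $-r(x)\in K$, then (\ref{M}) gives $r_k(x)\leq\rho(x)/2$ for all $k$. Hence $\rho(x)=0$, and $r(x)=0$ by (\ref{M}).
\end{proof}

We need four classical results. The first is the Moreau-Rockafellar theorem (see Z\u{a}linescu \cite[Theorem 2.8.7]{Zal}).

\begin{theorem}\label{MR}
Let $\psi_1,\dots,\psi_p:X\to\R$ be convex and continuous, let $S\subset X$ be convex and let $\ox\in S$. Then
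\[\epi\Big(\sum_k\psi_k+\delta_S\Big)^*=\sum_k\epi\psi_k^*+\epi\delta_S^*,\qquad
\partial\Big(\sum_k\psi_k+\delta_S\Big)(\ox)=\sum_k\partial\psi_k(\ox)+N(\ox,S).\]
\end{theorem}

The second is the alternative of Fan-Glicksberg-Hoffman \cite{FGH}.

\begin{theorem}\label{FGH}
Let $\psi_1,\dots,\psi_m$ be real convex functions on a nonempty convex set $S$. If no $x\in S$ satisfies $\psi_j(x)<0$ for all $j$, then $\sum_j\beta_j\psi_j\geq0$ on $S$ for some $\beta\in\R^m_+\setminus\{0\}$.
\end{theorem}

The third is a form of the Br{\o}ndsted-Rockafellar theorem (see Thibault \cite{Thi}).

\begin{theorem}\label{BR}
Let $\psi$ be a proper, convex and lower semicontinuous function on a Banach space, let $\epsilon>0$ and let $\overline z^*\in\partial_\epsilon\psi(\overline z)$. There are $z\in\dom\psi$ and $z^*\in\partial\psi(z)$ with
\[\|z-\overline z\|\leq\sqrt\epsilon,\qquad\|z^*-\overline z^*\|\leq\sqrt\epsilon,\qquad
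|\psi(z)-\psi(\overline z)-\la z^*,z-\overline z\ra|\leq2\epsilon.\]
\end{theorem}

The fourth is due to Singer \cite{Sin} and Pe{\l}czy\'nski \cite{Pel}. A sequence is called basic if it is a Schauder basis of its closed linear span.

\begin{theorem}\label{PS}
Every nonreflexive Banach space contains a bounded basic sequence $(e_p)$ for which there is $\theta>0$ such that $\|\sum_pa_pe_p\|\geq\theta\sum_pa_p$ for all finitely supported families of numbers $a_p\geq0$.
\end{theorem}

\section{Sequential subdifferential of the indicator function of a cone constrained set}

From now on, $C\subset X$ is closed and convex, $h$ is proper, $Y_+$-convex and $Y_+$-epi-closed, and $\ox$ is a point of the closed convex set
\[S:=C\cap h^{-1}(-Y_+)=\{x\in C:(x,0)\in\epi h\}.\]
Lemma \ref{cone} and Theorem \ref{normal} are variants of known results (see \cite{BCW,BGW,JLD,Thi}). We prove them to make clear that reflexivity of $Y$ and lower semicontinuity of the functions $y^*\circ h$ are not needed.

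\begin{lemma}\label{cone}
If $X$ is reflexive, then $\epi\delta_S^*$ is the norm closure of
\[\mathcal K:=\epi\delta_C^*+\bigcup_{y^*\in Y_+^*}\epi(y^*\circ h)^*.\]
\end{lemma}

\begin{proof}
Both summands are convex cones containing $(0,0)$ and $(0,1)$, and $\mathcal K$ lies in the closed set $\epi\delta_S^*$. Suppose that $(x^*,s)\in\epi\delta_S^*$ is not in the closure of $\mathcal K$. By separation and reflexivity, there is $(z,\beta)\in X\times\R$ such that
\begin{equation}\label{sep}
\la x^*,z\ra>\beta s\qquad\text{and}\qquad\la k^*,z\ra\leq\beta t,\quad\forall(k^*,t)\in\mathcal K.
\end{equation}
Since $(0,1)\in\mathcal K$, we have $\beta\geq0$. Adding a small positive multiple of $(\ox,1)$ to $(z,\beta)$ preserves (\ref{sep}), so we may assume $\beta>0$ and then $\beta=1$. The first inequality shows that $z\notin S$.

If $z\notin C$, separation gives $(c^*,d)\in\epi\delta_C^*\subset\mathcal K$ with $\la c^*,z\ra>d$, contrary to (\ref{sep}). Hence $(z,0)\notin\epi h$, and there are $u^*\in X^*$, $y^*\in Y^*$ and $t\in\R$ with
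\[\la u^*,x\ra-\la y^*,y\ra\leq t<\la u^*,z\ra,\qquad\forall(x,y)\in\epi h.\]
As $\{\ox\}\times Y_+\subset\epi h$, we have $y^*\in Y_+^*$. Thus $(u^*,t)\in\epi(y^*\circ h)^*\subset\mathcal K$, which again contradicts (\ref{sep}).
\end{proof}

We consider two kinds of sequences. The first uses $\epsilon$-subgradients at $\ox$:
\begin{equation}\label{N1}
\left\{\begin{aligned}
&\gamma_n\geq0,\quad y_n^*\in Y_+^*,\quad c_n^*\in N_{\gamma_n}(\ox,C),\quad u_n^*\in\partial_{\gamma_n}(y_n^*\circ h)(\ox),\\
&\gamma_n\to0,\quad\la y_n^*,h(\ox)\ra\to0.
\end{aligned}\right.
\end{equation}
The second uses exact subgradients at neighbouring points:
\begin{equation}\label{N2}
\left\{\begin{aligned}
&c_n\in C,\quad u_n\in\dom h,\quad y_n^*\in Y_+^*,\quad c_n^*\in N(c_n,C),\quad u_n^*\in\partial(y_n^*\circ h)(u_n),\\
&c_n\to\ox,\quad u_n\to\ox,\quad\la y_n^*,h(\ox)\ra\to0,\\
&\la c_n^*,c_n-\ox\ra\to0,\quad\la u_n^*,u_n-\ox\ra-\la y_n^*,h(u_n)\ra\to0.
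\end{aligned}\right.
\end{equation}
In both cases, adding the two subgradient inequalities yields numbers $\kappa_n\to0$ such that
\begin{equation}\label{minor}
\la c_n^*+u_n^*,x-\ox\ra\leq\la y_n^*,h(x)\ra+\kappa_n,\qquad\forall x\in C\cap\dom h.
\end{equation}
Namely, $\kappa_n=2\gamma_n-\la y_n^*,h(\ox)\ra$ in the first case, and $\kappa_n$ is the sum of the two expressions in the last line of (\ref{N2}) in the second.

\begin{theorem}\label{normal}
Let $X$ be reflexive and let $x^*\in X^*$. The following are equivalent.
\begin{enumerate}
\item[(a)] $x^*\in N(\ox,S)$.
\item[(b)] There are sequences satisfying (\ref{N1}) with $c_n^*+u_n^*\to x^*$.
\item[(c)] There are sequences satisfying (\ref{N2}) with $c_n^*+u_n^*\to x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). We have $(x^*,\la x^*,\ox\ra)\in\epi\delta_S^*$. Lemma \ref{cone} gives $y_n^*\in Y_+^*$, $(c_n^*,d_n)\in\epi\delta_C^*$ and $(u_n^*,t_n)\in\epi(y_n^*\circ h)^*$ with $c_n^*+u_n^*\to x^*$ and $d_n+t_n\to\la x^*,\ox\ra$. The three numbers
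\[d_n-\la c_n^*,\ox\ra,\qquad t_n-\la u_n^*,\ox\ra+\la y_n^*,h(\ox)\ra,\qquad-\la y_n^*,h(\ox)\ra\]
are nonnegative, and their sum $\gamma_n$ tends to $0$. Each is at most $\gamma_n$, which gives (\ref{N1}).

(b)$\Rightarrow$(c). Denote the functionals given by (b) by $\overline y_n^*,\overline c_n^*,\overline u_n^*$, and put $\epsilon_n:=\gamma_n-\la\overline y_n^*,h(\ox)\ra+1/n$. Then $\gamma_n<\epsilon_n\to0$. Theorem \ref{BR}, applied to $\delta_C$, gives $c_n\in C$ and $c_n^*\in N(c_n,C)$ with
\[c_n\to\ox,\qquad c_n^*-\overline c_n^*\to0,\qquad\la c_n^*,c_n-\ox\ra\to0.\]
For $(x,y)\in\epi h$ we have
\[\la\overline u_n^*,x-\ox\ra-\la\overline y_n^*,y\ra\leq\la\overline u_n^*,x-\ox\ra-\la\overline y_n^*,h(x)\ra\leq\epsilon_n,\]
so $(\overline u_n^*,-\overline y_n^*)\in N_{\epsilon_n}((\ox,0),\epi h)$. Theorem \ref{BR}, applied to $\delta_{\epi h}$ on $X\times Y$, gives $(u_n,y_n)\in\epi h$ and $(u_n^*,y_n^*)\in X^*\times Y^*$ such that
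\[u_n\to\ox,\quad u_n^*-\overline u_n^*\to0,\quad y_n^*-\overline y_n^*\to0,\quad\la u_n^*,u_n-\ox\ra-\la y_n^*,y_n\ra\to0\]
and
\[\la u_n^*,x-u_n\ra\leq\la y_n^*,y-y_n\ra,\qquad\forall(x,y)\in\epi h.\]
Testing this inequality on $\{u_n\}\times(y_n+Y_+)$ gives $y_n^*\in Y_+^*$. Testing it at $(u_n,h(u_n))$ then gives $\la y_n^*,y_n\ra=\la y_n^*,h(u_n)\ra$. Testing it at $(x,h(x))$ gives $u_n^*\in\partial(y_n^*\circ h)(u_n)$. Thus (\ref{N2}) holds and $c_n^*+u_n^*\to x^*$.

(c)$\Rightarrow$(a). For $x\in S$ the right-hand side of (\ref{minor}) is at most $\kappa_n$. Let $n\to\infty$.
\end{proof}

B\"orgens-Kanzow-Mehlitz-Wachsmuth \cite[Example 3.6]{BKMW} showed that norm convergent multiplier sequences may fail to exist in $\ell^1$. The next result will exclude even weak-star convergent sequences, in every nonreflexive space and with one scalar constraint. The idea of using a doubly indexed basic sequence comes from Ostrovskii's work on weak-star derived sets of convex sets \cite{Ost}.

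\begin{theorem}\label{bad}
Let $X$ be nonreflexive. There exist $\ell\in X^*$ and a Lipschitz sublinear function $h:X\to\R_+$, vanishing only at $0$, with the following property. If $\xi_n^*\in X^*$, $\mu_n\geq0$ and $\kappa_n\to0$ satisfy
\begin{equation}\label{xi}
\la\xi_n^*,x\ra\leq\mu_nh(x)+\kappa_n,\qquad\forall x\in X,
\end{equation}
then $(\xi_n^*)$ does not converge weak-star to $\ell$.
\end{theorem}

\begin{proof}
Take $(e_p)$ and $\theta$ from Theorem \ref{PS}. We first note that if finite nonnegative combinations $x^s=\sum_pa_p^se_p$ converge to $x=\sum_pa_pe_p$, then $a^s\to a$ in $\ell^1$. Indeed, let $Q_P$ be the projection of the closed span which deletes the first $P$ coordinates. We have $B:=\sup_P\|Q_P\|<\infty$ and
\[\theta\sum_{p>P}a_p^s\leq\|Q_Px^s\|\leq B\|x^s-x\|+\|Q_Px\|.\]
Since $a^s\to a$ coordinatewise, it follows that $\theta\sum_{p>P}a_p\leq\|Q_Px\|$ and that $\limsup_s\|a^s-a\|_{\ell^1}\leq2\|Q_Px\|/\theta$. The last quantity tends to $0$ as $P\to\infty$.

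Rename the terms of $(e_p)$, bijectively, as $v_0$, $v_k$ $(k\geq1)$ and $w_{k,l}$ $(k,l\geq1)$, with coefficient functionals $v_0^*,v_k^*,w_{k,l}^*$. Let $\ell\in X^*$ extend $v_0^*$, and put
\[z_{k,l}:=v_0+v_k+\tfrac1kw_{k,l}.\]
Let $D_N$ be the closed convex cone generated by $\{z_{k,l}:k\geq1,\ l\geq N\}$, and define
\[h(x):=\sum_{N\geq1}2^{-N}\dist(x,D_N).\]
This function is sublinear and $1$-Lipschitz. As $z_{k,l}\in D_N$ for $N\leq l$, we have $h(z_{k,l})\leq2^{-l}\|z_{k,l}\|$, which tends to $0$ as $l\to\infty$.

The generators of $D_N$ satisfy the linear relations
\[v_0^*(x)=\sum_{k\geq1}v_k^*(x),\qquad v_k^*(x)=k\sum_{l\geq1}w_{k,l}^*(x)\quad(k\geq1),\qquad w_{k,l}^*(x)=0\quad(l<N).\]
Each relation is preserved under $\ell^1$ convergence of the coefficients, so it holds on all of $D_N$. If $h(x)=0$, then $x\in\bigcap_ND_N$. All the coefficients of $x$ therefore vanish, and $x=0$.

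Finally, suppose that (\ref{xi}) holds and that $\xi_n^*\to\ell$ weak-star. By the uniform boundedness principle, $B':=\sup_n\|\xi_n^*\|\cdot\sup_p\|e_p\|$ is finite. Taking $x=z_{k,l}$ in (\ref{xi}) gives
\[\la\xi_n^*,v_0+v_k\ra\leq\mu_nh(z_{k,l})+\kappa_n+B'/k.\]
Let first $l\to\infty$ and then $n\to\infty$. We obtain $1\leq B'/k$ for every $k\geq1$, which is impossible.
\end{proof}

\section{Sequential optimality conditions for Henig proper efficiency}

We now study the problem
\[\mathrm{(P)}\qquad\inf_{x\in S}\ \big(q_1(x),\dots,q_m(x)\big),\qquad q_j:=\frac{f_j}{g_j},\qquad S=C\cap h^{-1}(-Y_+),\]
with $C$ and $h$ as in Section 3. The functions $f_j,-g_j:X\to\R$ are convex and lower semicontinuous, hence continuous, and $g_j>0$ on $S$. We assume that
\[\text{for each }j\in I,\quad f_j\geq0\text{ on }S\quad\text{or}\quad g_j\text{ is affine}.\]
In \cite{MLDR} all numerators are nonnegative. We impose the signs on $S$ only, since a concave function which is positive on all of $X$ is constant.

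Put $A_j:=\R$ if $g_j$ is affine and $A_j:=\R_+$ otherwise. Then $q_j(S)\subset A_j$, and $-\alpha g_j$ is convex for every $\alpha\in A_j$. For the given point $\ox\in S$ and for $\eta>0$, set
\[\nu_j:=q_j(\ox),\qquad\varphi_j:=f_j-\nu_jg_j,\qquad S_\eta:=\{x\in S:\rho(x)\leq\eta\}.\]
Thus $\varphi_j=g_jr_j$ on $S$ and $\varphi_j(\ox)=0$.

\begin{definition}
For $i\in I$, we define
\[J_i:=\Big\{j\in I:\ \sup_{x\in S_\eta}\frac{g_j(x)}{g_i(x)}<+\infty\ \text{ for some }\eta>0\Big\}.\]
\end{definition}

Since $S_\eta$ shrinks as $\eta$ decreases, we have
\begin{equation}\label{trans}
i\in J_i,\qquad\text{and}\qquad k\in J_i\Longrightarrow J_k\subset J_i.
\end{equation}
For numerators that change sign we need the growth condition
\begin{equation}\tag{G}
\exists L>0:\quad-q_i(x)\leq L\big(1+\max\{0,q_1(x),\dots,q_m(x)\}\big),\qquad\forall x\in S,\ \forall i\in I.
\end{equation}
It is a quantitative form of a recession condition known to be necessary for the existence of properly efficient solutions (see Kim-Mordukhovich-Pham-Tuyen \cite{KMPT}). It holds whenever the ratios are bounded below on $S$. \emph{In the setting of \cite{MLDR}, condition (G) can therefore be deleted from all the statements of this section.} After a change of $L$, it is equivalent to
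\begin{equation}\label{G2}
-r_i\leq L(1+\rho)\quad\text{on }S,\qquad\forall i\in I.
\end{equation}
Finally, we call a triple $(\lambda,\mu,\alpha)\in\R^m_+\times\R^m_+\times\prod_jA_j$ \emph{admissible for $i$} if
\[\lambda_i=\mu_i=1,\qquad\supp\lambda\subset\supp\mu,\qquad\alpha_j>\nu_j\quad(j\neq i).\]

The following scalarization theorem replaces \cite[Lemma 2]{MLDR} and is the basis of our conditions. As in Geoffrion's treatment of convex problems \cite{Geo}, we apply a theorem of the alternative to each criterion. Here it is applied at perturbed levels, and the perturbation determines where the weights can be supported.

\begin{theorem}\label{scal}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\ox$ is a Henig properly efficient solution of (P).
\item[(b)] (G) holds, and for every $i\in I$ there is a triple $(\lambda,\mu,\alpha)$, admissible for $i$, such that
\begin{equation}\label{two}
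\sum_{j\in I}\lambda_j(f_j-\nu_jg_j)\geq0\quad\text{and}\quad\sum_{j\in I}\mu_j(f_j-\alpha_jg_j)\geq0\quad\text{on }S.
\end{equation}
\item[(c)] (G) holds, and for every $i\in I$ there are $\lambda_j>0$ $(j\in J_i)$ such that
\begin{equation}\label{one}
\sum_{j\in J_i}\lambda_j(f_j-\nu_jg_j)\geq0\quad\text{on }S.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Take $M$ as in (\ref{M}). Then (\ref{G2}) holds, and so does (G). Fix $i\in I$. If $\ox$ minimizes $q_i$ on $S$, take $\lambda=\mu=e^i$, $\alpha_i=\nu_i$ and $\alpha_j=\nu_j+1$ for $j\neq i$.

Otherwise, choose $x_0\in S$ with $q_i(x_0)<\nu_i$, and numbers $0<t_n<\nu_i-q_i(x_0)$ with $t_n\to0$. Put
\[\alpha_i^n:=\nu_i-t_n,\qquad\alpha_j^n:=\nu_j+t_n/M\quad(j\neq i).\]
Then $\alpha_j^n\in A_j$, so each function $f_j-\alpha_j^ng_j$ is convex. These $m$ functions are not all negative at any $x\in S$. Indeed, at such a point we would have $-r_i(x)>t_n$ and $\rho(x)<t_n/M$, contrary to (\ref{M}). By Theorem \ref{FGH} there is $\beta^n\in\R^m_+\setminus\{0\}$ with
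\begin{equation}\label{beta}
\sum_{j\in I}\beta_j^n(f_j-\alpha_j^ng_j)\geq0\quad\text{on }S.
\end{equation}
Evaluating at $\ox$ and multiplying by $M/t_n$, we get
\[\sum_{j\neq i}\beta_j^ng_j(\ox)\leq M\beta_i^ng_i(\ox).\]
Hence $\beta_i^n>0$, and after the normalization $\beta_i^n=1$ the sequence $(\beta^n)$ is bounded. Passing to a subsequence, we may assume that $\beta^n\to\lambda$. The pointwise limit of (\ref{beta}) is the first inequality of (\ref{two}). For $n$ large, $\supp\lambda\subset\supp\beta^n$. Fix such an $n$ and take $\mu:=\beta^n$ and $\alpha:=\alpha^n$.

(b)$\Rightarrow$(c). Fix $i$ and its triple, and put $\eta:=\frac12\min_{j\neq i}(\alpha_j-\nu_j)>0$. On $S_\eta$ we have $q_j-\alpha_j\leq-\eta$ for $j\neq i$, and $q_i\leq\nu_i+\eta$. The second inequality of (\ref{two}) therefore gives
\[\eta\sum_{j\neq i}\mu_jg_j\leq(\nu_i+\eta-\alpha_i)g_i\quad\text{on }S_\eta.\]
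Thus $\supp\mu\subset J_i$. So for every $i$ we have a vector $\lambda^i\in\R^m_+$ with
\begin{equation}\label{rows}
\lambda^i_i=1,\qquad\supp\lambda^i\subset J_i,\qquad\sum_j\lambda^i_j\varphi_j\geq0\quad\text{on }S.
\end{equation}
By (\ref{trans}), the vector $\sum_{k\in J_i}\lambda^k$ has support exactly $J_i$, and it satisfies (\ref{one}).

(c)$\Rightarrow$(a). Choose $\eta>0$ and $B>0$ such that $g_j\leq Bg_i$ on $S_\eta$ for all $i\in I$ and $j\in J_i$. Fix $i$ and its weights. If $x\in S_\eta$, then (\ref{one}) gives
\[-r_i(x)\leq\sum_{j\in J_i\setminus\{i\}}\frac{\lambda_j}{\lambda_i}\,\frac{g_j(x)}{g_i(x)}\,r_j(x)\leq\Big(\frac B{\lambda_i}\sum_{j\in J_i}\lambda_j\Big)\rho(x).\]
If $x\in S\setminus S_\eta$, then $\rho(x)>\eta$, and (\ref{G2}) gives $-r_i(x)\leq L(1+1/\eta)\rho(x)$. Hence (\ref{M}) holds, and Lemma \ref{trade} applies.
\end{proof}

Our first sequential characterization uses epigraphs of conjugates. It requires no knowledge of the sets $J_i$.

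\begin{theorem}\label{mainepi}
Let $X$ be reflexive. The point $\ox$ is a Henig properly efficient solution of (P) if and only if (G) holds and, for every $i\in I$, there is a triple $(\lambda,\mu,\alpha)$, admissible for $i$, with the following property. For each of the two pairs $(\beta,\omega)=(\lambda,\nu)$ and $(\beta,\omega)=(\mu,\alpha)$, there exist
\[(x_j^*,\sigma_j)\in\epi(\beta_jf_j)^*,\qquad(w_j^*,\tau_j)\in\epi(-\beta_j\omega_jg_j)^*\qquad(j\in I)\]
and sequences $y_n^*\in Y_+^*$, $(c_n^*,d_n)\in\epi\delta_C^*$, $(u_n^*,t_n)\in\epi(y_n^*\circ h)^*$ such that
\[\left\{\begin{aligned}
&\sum_{j\in I}(x_j^*+w_j^*)+c_n^*+u_n^*\longrightarrow0,\\
&\sum_{j\in I}(\sigma_j+\tau_j)+d_n+t_n\longrightarrow0.
\end{aligned}\right.\]
\end{theorem}

\begin{proof}
The function $\psi:=\sum_j\beta_j(f_j-\omega_jg_j)$ is nonnegative on $S$ exactly when $(0,0)\in\epi(\psi+\delta_S)^*$. The functions $\beta_jf_j$ and $-\beta_j\omega_jg_j$ are convex and continuous. By Theorem \ref{MR} and Lemma \ref{cone},
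\[\epi(\psi+\delta_S)^*=\sum_j\epi(\beta_jf_j)^*+\sum_j\epi(-\beta_j\omega_jg_j)^*+\operatorname{cl}\mathcal K.\]
So the stated property is equivalent to (\ref{two}), and we conclude by Theorem \ref{scal}.
\end{proof}

The other two characterizations use subdifferentials. Only the constraints need sequences: the subgradients of $f_j$ and $-g_j$ are exact, are taken at $\ox$, and do not depend on $n$.

\begin{theorem}\label{main}
Let $X$ be reflexive. The following are equivalent.
\begin{enumerate}
\item[(a)] $\ox$ is a Henig properly efficient solution of (P).
\item[(b)] (G) holds, and for every $i\in I$ there exist $\lambda_j>0$, $x_j^*\in\partial f_j(\ox)$, $w_j^*\in\partial(-g_j)(\ox)$ $(j\in J_i)$ and sequences satisfying (\ref{N1}) such that
\begin{equation}\label{KKT}
\sum_{j\in J_i}\lambda_j(x_j^*+\nu_jw_j^*)+c_n^*+u_n^*\longrightarrow0.
\end{equation}
\item[(c)] Statement (b) holds with (\ref{N2}) in place of (\ref{N1}).
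\end{enumerate}
\end{theorem}

\begin{proof}
Since $\varphi_j(\ox)=0$, inequality (\ref{one}) means that $0\in\partial(\sum_{j\in J_i}\lambda_j\varphi_j+\delta_S)(\ox)$. We have $\partial(-\nu_jg_j)(\ox)=\nu_j\partial(-g_j)(\ox)$, because $\partial(-g_j)(\ox)\neq\emptyset$ and either $\nu_j\geq0$ or $g_j$ is affine. By Theorem \ref{MR}, (\ref{one}) is thus equivalent to
\[-\sum_{j\in J_i}\lambda_j(x_j^*+\nu_jw_j^*)\in N(\ox,S)\]
for some $x_j^*\in\partial f_j(\ox)$ and $w_j^*\in\partial(-g_j)(\ox)$. It remains to apply Theorems \ref{normal} and \ref{scal}.
\end{proof}

\begin{remark}
Adding the inequalities (\ref{one}) over $i$ gives a single inequality with all $m$ weights positive. This is the inequality expressed by the conditions of \cite{MLDR}, which are therefore necessary. They are sufficient if $J_i=I$ for all $i$, for instance if all denominators lie between two positive constants on $S$. Even in this case, Theorem \ref{main} removes the reflexivity of $Y$ assumed in \cite{MLDR}.
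\end{remark}

The remaining assumption on $X$ cannot be weakened.

\begin{theorem}\label{sharp}
Let $X$ be a Banach space, and consider the condition of Theorem \ref{mainepi} or either of the conditions (b), (c) of Theorem \ref{main}. It holds at every Henig properly efficient solution of every problem (P) on $X$ if and only if $X$ is reflexive. The same is true if weak-star convergence in $X^*$ replaces norm convergence.
\end{theorem}

\begin{proof}
The reflexive case has been proved. Let $X$ be nonreflexive, take $h$ and $\ell$ from Theorem \ref{bad}, and set
\[C=X,\qquad Y=\R,\qquad Y_+=\R_+,\qquad f_j=1-\ell,\qquad g_j=1\quad(j\in I).\]
Then $S=\{0\}$, so $\ox=0$ is Henig properly efficient, with $\nu_j=1$ and $J_i=I$. Each of the three conditions, in its weak-star form, gives sequences such that $c_n^*+u_n^*$ converges weak-star to $\Lambda\ell$, where $\Lambda:=\sum_j\lambda_j>0$. For Theorem \ref{mainepi} we use here the pair $(\lambda,\nu)$.

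These sequences satisfy (\ref{minor}) with $\kappa_n\to0$. This is already known under (\ref{N1}) and (\ref{N2}). In Theorem \ref{mainepi} we have $\sigma_j\geq-\lambda_j$ and $\tau_j\geq\lambda_j$, so $\lim(d_n+t_n)\leq0$ and we may take $\kappa_n=\max\{0,d_n+t_n\}$. In all cases, $\xi_n^*:=(c_n^*+u_n^*)/\Lambda$ contradicts Theorem \ref{bad}.
\end{proof}

\section{Proper efficiency conditions for linear fractional problems}

Let now $S=\{x\in\R^N:Tx\leq\zeta\}$ be a polyhedron containing $\ox$. Let $f_j$ and $g_j$ be affine, with gradients $a_j$ and $b_j$, and let $g_j>0$ on $S$. No sign is imposed on $f_j$. This is a problem (P) with $C=S$, $Y=\R$, $Y_+=\R_+$ and $h\equiv-1$.

The gradient of $\varphi_j$ is $p_j:=a_j-\nu_jb_j$. Positivity of $g_j$ gives $\la b_j,d\ra\geq0$ for every $d$ in the recession cone $R:=\{d:Td\leq0\}$. Put
\[R_i:=\{d\in R:\la b_i,d\ra=0\},\qquad H_i:=\{j\in I:\la b_j,d\ra=0,\ \forall d\in R_i\}.\]

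\begin{lemma}\label{farkas}
Let $i\in I$, and let $\psi$ and $\psi_k$ $(k\in J)$ be finitely many affine functions, where $J$ may be empty. Suppose that $\la\nabla\psi,d\ra\leq0$ for every $d\in R_i$ which satisfies $\la\nabla\psi_k,d\ra\leq0$ for all $k\in J$. Then there are $\mu_k\geq0$ and $B>0$ with
\[\psi-\sum_{k\in J}\mu_k\psi_k\leq Bg_i\quad\text{on }S.\]
\end{lemma}

\begin{proof}
As $R_i$ is a polyhedral cone, Farkas' lemma gives $\mu_k\geq0$ such that $\chi:=\psi-\sum_k\mu_k\psi_k$ satisfies $\la\nabla\chi,d\ra\leq0$ on $R_i$. Write $S$ as the sum of the convex hull of finitely many points and of the finitely generated cone $R$. For large $B$, the function $Bg_i-\chi$ is nonnegative at these points, and $\la Bb_i-\nabla\chi,d\ra\geq0$ for each generator $d$ with $\la b_i,d\ra>0$. The other generators belong to $R_i$, where this inequality holds for every $B$.
\end{proof}

The sets $J_i$ can be computed as follows. Fix $i$ and start from $J^0:=I$. Given $J^{l-1}$, look for a solution $d^l$ of
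\begin{equation}\label{elim}
d\in R_i,\qquad\la p_k,d\ra\leq0\quad(k\in J^{l-1}),\qquad\sum_{k\in J^{l-1}}\la b_k,d\ra\geq1.
\end{equation}
If there is none, stop. Otherwise put $J^l:=\{k\in J^{l-1}:\la b_k,d^l\ra=0\}$ and continue. Each successful step removes an index and never removes $i$. The procedure therefore ends with a set $J^s$, where $s\leq m-1$.

\begin{lemma}\label{compute}
For any choice of the solutions $d^l$, we have $J^s=J_i$.
\end{lemma}

\begin{proof}
Consider the feasible points $x_n:=\ox+\sum_{l=1}^sn^{s+1-l}d^l$, for which $g_i(x_n)=g_i(\ox)$. If $k\in J^s$, then $\varphi_k(x_n)\leq0$. If $k\in J^{l-1}\setminus J^l$, then $\la p_k,d^{l'}\ra\leq0$ for $l'\leq l$, and $\la b_k,d^l\ra>0$. Hence
\[\max\{0,\varphi_k(x_n)\}=O(n^{s-l}),\qquad g_k(x_n)\geq n^{s+1-l}\la b_k,d^l\ra.\]
Thus $\rho(x_n)\to0$, while $g_k(x_n)/g_i(x_n)\to+\infty$ for every $k\notin J^s$. This proves $J_i\subset J^s$.

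Since the procedure stops at $J^s$, Lemma \ref{farkas} applies to $\psi=\sum_{k\in J^s}g_k$ and $\psi_k=\varphi_k$ $(k\in J^s)$. It gives
\[\sum_{k\in J^s}(1-\mu_kr_k)g_k\leq Bg_i\quad\text{on }S.\]
Choose $\eta>0$ with $\eta\mu_k\leq1/2$ for all $k\in J^s$. Then $\sum_{k\in J^s}g_k\leq2Bg_i$ on $S_\eta$, so $J^s\subset J_i$.
\end{proof}

\begin{theorem}\label{linear}
The point $\ox\in S$ is properly efficient, in the sense of Henig or equivalently of Geoffrion, if and only if for every $i\in I$ neither of the following systems has a solution:
\begin{align}
&x\in S,\qquad\varphi_i(x)<0,\qquad\varphi_j(x)\leq0\quad(j\in J_i);\label{sysI}\\
&d\in R_i,\qquad\la a_i,d\ra<0,\qquad\la a_j,d\ra\leq0\quad(j\in H_i).\label{sysII}
\end{align}
This can be decided by at most $m(2m+1)$ linear programs, hence in polynomial time when the data and $\ox$ are rational.
\end{theorem}

\begin{proof}
We first show that (G) holds if and only if no system (\ref{sysII}) is solvable. Let $d$ solve (\ref{sysII}). Adding one suitable vector for each $j\notin H_i$, we find $d'\in R_i$ with $\la b_j,d'\ra>0$ for all $j\notin H_i$. Put $x_n:=\ox+n^2d+nd'\in S$. For $j\in H_i$, the sequence $g_j(x_n)$ is constant and $f_j(x_n)\leq f_j(\ox)+n\la a_j,d'\ra$. For $j\notin H_i$, we have $g_j(x_n)\geq n\la b_j,d'\ra$ and $f_j(x_n)=O(n^2)$. Hence $\max\{0,q_j(x_n)\}=O(n)$ for all $j$. But $q_i(x_n)/n^2\to\la a_i,d\ra/g_i(\ox)<0$, so (G) fails.

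Conversely, suppose that (\ref{sysII}) has no solution. Apply Lemma \ref{farkas} to $\psi=-f_i$ and $\psi_j=f_j$ $(j\in H_i)$, and also, with $J=\emptyset$, to each $g_j$ $(j\in H_i)$. We obtain $\mu_j\geq0$ and $B>0$ such that, on $S$,
\[-f_i\leq Bg_i+\sum_{j\in H_i}\mu_jf_j,\qquad g_j\leq Bg_i\quad(j\in H_i).\]
Division by $g_i$ gives $-q_i\leq B+B\sum_{j\in H_i}\mu_j\max\{0,q_j\}$. This yields the inequality in (G) for the index $i$.

Next, (\ref{one}) clearly excludes solutions of (\ref{sysI}). If no system (\ref{sysI}) is solvable, then for every $i$ the linear program
\[\min\{\varphi_i(x):x\in S,\ \varphi_j(x)\leq0\ \ (j\in J_i\setminus\{i\})\}\]
has value $0$. Linear programming duality gives vectors $\lambda^i$ satisfying (\ref{rows}), and these give (\ref{one}) as in the proof of Theorem \ref{scal}. The equivalence now follows from that theorem.

For each $i$, we use at most $m$ programs (\ref{elim}) to find $J_i$, $m-1$ programs to find $H_i$, and two programs for (\ref{sysI}) and (\ref{sysII}). Their sizes are polynomial in the size of the input, since only index sets are passed from one program to the next.
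\end{proof}

Theorem \ref{linear} closes the gap in \cite[Question 1]{HY}. The sufficient condition for improperness in \cite[Theorem 2]{HY} provides a particular solution of (\ref{sysII}). If $S$ is bounded, then $R_i=\{0\}$ and $J_i=I$, and we recover Choo's theorem \cite{Choo}.

Our first example answers \cite[Question 2]{HY} affirmatively and shows that one vector of weights does not suffice.

\begin{example}\label{ex1}
Consider the problem
\[\inf\Big(2-x_1-x_2,\ \frac{x_1}{1+x_3},\ x_2\Big),\qquad0\leq x_1\leq x_2\leq1,\quad x_3\geq0,\]
with $g_1=g_3=1$ and $g_2=1+x_3$. The numerators are nonnegative on $S$. A point with $x_1>0$ is improved by increasing $x_3$. Every feasible point $\ox=(0,s,t)$ is efficient, since $x\in S$ and $q(x)\leq q(\ox)$ force $x_1=0$ and $x_2=s$. At such a point,
\[\nu=(2-s,0,s),\qquad\varphi_1=s-x_1-x_2,\qquad\varphi_2=x_1,\qquad\varphi_3=x_2-s.\]
Each $S_\eta$ contains the half-line $\{(0,s,\tau):\tau\geq0\}$, so $J_1=J_3=\{1,3\}$ and $J_2=I$. As $\varphi_1+\varphi_2+\varphi_3=0$, inequality (\ref{one}) holds for $i=2$.

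If $s=0$, then $\varphi_1+2\varphi_3=x_2-x_1\geq0$ on $S$, and $\ox$ is properly efficient by Theorem \ref{scal}. If $s>0$, then
\[q(s,s,\tau)-q(\ox)=\Big(-s,\ \frac s{1+\tau},\ 0\Big),\]
so (\ref{M}) fails as $\tau\to\infty$ and $\ox$ is improper. Thus both kinds of efficient solutions occur.

Let $s>0$. We have $\sum_j\nabla f_j=0$ and $\nu_j\nabla g_j=0$ for all $j$. Hence the conditions of \cite[Theorems 6--8]{MLDR} hold at the improper point $\ox$, with $\lambda=(1,1,1)$, constant sequences and zero constraint multipliers. The source of the error is \cite[Lemma 2]{MLDR}: the point $\ox$ is properly efficient for $(\varphi_1,\varphi_2,\varphi_3)$ but not for the ratios.

Finally, replace $g_2$ by the concave function $\min\{1+x_3,2+t\}$. This changes neither the functions $\varphi_j$ nor the data near $\ox$. Yet now $J_i=I$ for all $i$, and $\ox$ is properly efficient by Theorem \ref{scal}. So no condition which depends only on the constraints, on the functions $\varphi_j$ and on the data near $\ox$ can characterize proper efficiency for (P).
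\end{example}

The second example shows that none of the $m$ conditions in Theorem \ref{main} can be omitted.

\begin{example}
Let $S=[0,1]\times\R^m_+$, with points $(u,s_1,\dots,s_m)$, and let $g_j=1+s_1+\dots+s_j$. Fix $k\in I$. Take $f_k=g_k-u$, take $f_{k+1}=u$ if $k<m$, and let the other numerators be $0$. All numerators are nonnegative on $S$.

At $\ox=0$, each $S_\eta$ contains $\{0\}\times\R^m_+$, so $J_i=\{1,\dots,i\}$. Moreover $\varphi_k=-u$, $\varphi_{k+1}=u$ if $k<m$, and the other functions $\varphi_j$ vanish. For $i\neq k$, inequality (\ref{one}) holds with all weights equal to $1$. For $i=k$ it fails for all positive weights. Hence $\ox$ is not Henig properly efficient, although (\ref{KKT}) can be satisfied for every index except $k$.
\end{example}

\end{document}
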